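\documentclass[11pt,oneside]{amsart}
\title[Memory and expressivity of random stochastic linear RNNs]{Memory and expressivity of random stochastic linear recurrent neural networks with a trained input map}
\author{Claude}
\date{Autonomous unpublished manuscript}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theo}{Theorem}[section]
\newtheorem{Cor}[theo]{Corollary}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{notation}[theo]{Notation}
\newtheorem{Prop}[theo]{Proposition}
\newtheorem{rem}[theo]{Remark}
\newcommand{\inner}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\begin{abstract}
We determine what a large, noisy, linear recurrent neural network (RNN) with a Gaussian connectivity matrix can retain from a path when both its input map and its read-out are trained. With a random input map, the mean Fisher memory of the network is $1$. We prove that training the input map raises it to $\frac23\log\tau+O(\log\log\tau)$ in the stable and critical regimes, where $\tau$ is the smaller of the time horizon $T$ and the relaxation time, and to $\frac43\log T+O(\log\log T)$ in the unstable regime. The two constants do not depend on the correlation between reciprocal weights. We then show that the hypothesis class has a convex limit and identify, up to universal constants, the filters that can be obtained as the gain varies: they are the convex combinations of sinusoids with slowly varying envelopes. In particular, these networks are not universal in the presence of noise, at any gain.
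\end{abstract}
\maketitle

\section{Introduction}
Reservoir computing rests on the hope that a large recurrent neural network (RNN) with random connections already contains whatever features of a data stream a task may require. Bartolomaeus, Boutaib, Nestler and Rauhut \cite{BBNR} studied a version of this idea in which every neuron is subject to noise and in which the input map is trained together with the read-out. They bounded the estimation error of the resulting path classifier and showed that it sees a path only through a partial signature. The partial signature determines the path, however, so this does not say how much of the path survives the noise. They also pointed out that no approximation theorem was available for the stochastic model. This leaves three questions:
\begin{itemize}
\item How much does a random reservoir gain from the training of its input map?
\item Which classifiers can it implement at a given noise level?
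\item Can a large number of random neurons replace a designed connectivity matrix?
\end{itemize}
We answer them under the following working assumptions:
\begin{itemize}
\item The activation function is the identity, as in \cite{BBNR}. The input is scalar and the noise is isotropic.
\item The connectivity matrix is Gaussian, with any gain $g>0$ and any correlation $q\in(-1,1)$ between reciprocal weights. The input map and the read-out may depend on this matrix in an arbitrary way.
\item The number $n$ of neurons tends to infinity first, with the gain and the horizon $T$ fixed. We do not quantify the rate of this convergence.
\end{itemize}

The closest earlier work is that of Ganguli, Huh and Sompolinsky \cite{GHS}, who introduced the Fisher memory of a noisy linear network. They showed that it equals $1$ for normal matrices, that it is at most $n$, and that amplifying delay lines reach order $n$. For Gaussian matrices with an optimised input vector, their evidence was numerical and pointed to a modest gain. Nestler et al.\ \cite{NKDGRH} gave an algorithm for optimising the input map of a random reservoir and demonstrated its benefit experimentally. Mathematical results are available for symmetric random matrices \cite{Tino}, for input maps that are not trained \cite{CWST,Boutaib}, and for systems that are power-bounded in both time directions \cite{Lee}. The approximation theorems of \cite{GGO,LHEL} concern noiseless networks. We know of no earlier determination of even the order of growth of the optimised memory of a non-symmetric Gaussian network. The difficulty is that this memory is the extreme eigenvalue of a matrix built from the inverse of the noise covariance, and this covariance is very badly conditioned over long horizons.

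Section \ref{sec:setup} introduces the model and its limit for large $n$. Section \ref{sec:memory} proves our main result (Theorem \ref{theo:main}): the optimised memory converges to
\[
M(g,T)=\begin{cases}\frac23\log\tau+O(\log\log\tau), \quad \tau=\min\big(T,\frac1{1-g}\big),&\text{if } g\le1,\\[3pt]
\frac43\log T+O(\log\log T),&\text{if }g>1.\end{cases}
\]
The first formula is also proved in the discrete-time model of \cite{GHS}. Section \ref{sec:class} studies the hypothesis class itself:
\begin{itemize}
\item we show that it becomes convex, and that all local minima of a convex empirical risk become nearly optimal,
\item identify it up to universal constants, with an outer bound valid at every gain and a matching inner bound at large gain (Theorem \ref{theo:class}),
\item exhibit a pair of paths that a designed network separates well, but on which large random reservoirs of every gain do barely better than chance.
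\end{itemize}

\section{The learning setup}\label{sec:setup}
\subsection{The network and its connectivity matrix}
We index a real path $x\in L^2([0,T])$ by the lag, so that $x(s)$ is the input received $s$ time units before the read-out. The hidden state solves
\[
\mathrm dy(t)=\big(W_0y(t)+u\,x(T-t)\big)\dd t+\mathrm dB(t),\qquad y(0)=0,\qquad W_0=W-I,
\]
where $B$ is a standard Brownian motion in $\mathbb R^n$ and the input map $u\in\mathbb R^n$ satisfies $|u|\le1$. Other noise scales and other bounds on $u$ amount to rescaling $x$. The state $y(T)$ is Gaussian with mean and covariance
\[
\nu_{x,u}=\int_0^Tx(s)e^{sW_0}u\dd s,\qquad A=\int_0^Te^{sW_0}e^{sW_0^\top}\dd s.
\]
Fix $g>0$ and $q\in(-1,1)$, and set
\[
\kappa=\frac g{1+q},\qquad\eta=\kappa\sqrt{1-q^2}.
\]
We take $W=\kappa(c_1G+c_2G^\top)$, where $G$ has independent $\mathcal N(0,1/n)$ entries, $c_1^2+c_2^2=1$ and $2c_1c_2=q$. The case $q=0$ is that of independent weights. We write $\Omega$ for the open region bounded by the ellipse $\{\kappa(z+q\bar z)-1:|z|=1\}$. This is the region of the elliptic law for $W_0$. Its rightmost boundary point is $g-1$, so $g=1$ is the edge of stability.

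\begin{notation}
We write $|\cdot|$ for the norm of a vector, $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for $L^2$-norms, taken over $[0,T]$ for paths and trajectories. Inner products are linear in the first argument. The letters $c$ and $C$ denote positive universal constants that may change from line to line.
\end{notation}

\subsection{Hypothesis class, margins and memory}
The network outputs the label $\mathrm{sign}(\inner{y(T)}{\alpha}+b)$, and we may normalise $\alpha^\top A\alpha=1$. As computed in \cite{BBNR}, it misclassifies a path $x$ with label $v=\pm1$ with probability
\begin{equation}\label{eq:loss}
\Phi\big(-v(\inner{\theta}{x}+b)\big),\qquad\text{where}\quad\theta(s)=\inner{e^{sW_0^\top}\alpha}{u}
\end{equation}
and $\Phi$ is the standard Gaussian distribution function. We call $\theta$ the \emph{filter}. The hypothesis class is thus described by the set $\mathcal C_n$ of all filters with $|u|\le1$ and $\alpha^\top A\alpha=1$. This set lies in the unit ball of $L^2([0,T])$.

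Define the matrix $\Gamma_n(x)$ by $\Gamma_n(x)u=A^{-1/2}\nu_{x,u}$. The \emph{margin} of $x$ is
\[
\rho_n(x)=\max_{\theta\in\mathcal C_n}\inner\theta x=\|\Gamma_n(x)\|.
\]
The smallest risk for distinguishing $x$ from $-x$, when both are equally likely, is $\Phi(-\rho_n(x))$.

For any orthonormal basis $(x_k)$ of $L^2([0,T])$,
\[
\sum_k|\Gamma_n(x_k)u|^2=u^\top Ju,\qquad J=\int_0^Te^{sW_0^\top}A^{-1}e^{sW_0}\dd s.
\]
This is the total Fisher memory of \cite{GHS} in continuous time. It counts the directions of the path space that survive the noise. Our object of study is the \emph{optimised memory} $M_n=\|J\|$.

\begin{rem}\label{rem:designed}
Since $\operatorname{tr}J=n$, a uniformly random unit vector $u$ has mean memory $1$. If $W$ is normal, then $J=I$. At the other extreme is the amplifying delay line of \cite{GHS}, given by $We_k=Ke_{k+1}$ for $0\le k<n-1$, $We_{n-1}=0$ and $u=e_0$. For a polynomial $p$ of degree less than $n$, the function $\omega(s)=e^{-s}\sum_kK^{-k}p^{(k)}(s)e_k$ solves $\omega'=W_0^\top\omega$. Letting $K\to\infty$, we obtain in the limit every filter $e^{-s}p(s)$ of norm at most $1$. Designed networks therefore have memory arbitrarily close to $n$ and, as $n\to\infty$, approximate the whole unit ball of $L^2([0,T])$.
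\end{rem}

\subsection{The limit of large networks}
Let $Z$ be a bounded operator on a complex Hilbert space. A \emph{trajectory} of $Z$ is a function $\omega(s)=e^{sZ}\alpha$. Set
\[
A_Z=\int_0^Te^{sZ^*}e^{sZ}\dd s,\qquad\Gamma_Z(x)=A_Z^{-1/2}\int_0^Tx(s)e^{sZ^*}\dd s,\qquad J_Z=\int_0^Te^{sZ}A_Z^{-1}e^{sZ^*}\dd s.
\]
For $Z=W_0^\top$ these are $A$, $\Gamma_n(x)$ and $J$. As $\|\omega\|_2=|A_Z^{1/2}\alpha|$, we have
\begin{align}
\inner{J_Zu}u&=\int_0^Tj(t,u)\dd t,\qquad j(t,u):=\sup_{\|\omega\|_2=1}|\inner{\omega(t)}u|^2,\label{eq:varJ}\\
\|\Gamma_Z(x)\|&=\sup_{|u|=1}\ \sup_{\|\omega\|_2=1}\left|\int_0^Tx(s)\inner{\omega(s)}u\dd s\right|,\label{eq:varrho}
\end{align}
where $\omega$ ranges over trajectories.

Let $\mathbb F$ be the full Fock space, that is, the space of square-summable families indexed by the finite words in two letters $S$ and $V$. We also write $S$ and $V$ for the operators that prefix these letters to a word. They are isometries with orthogonal ranges. We use three known facts.
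\begin{enumerate}
\item[(F1)] The operator $S+V^*$ is a circular element for the state given by the empty word $\emptyset$. This state is a faithful trace on the $C^*$-algebra that $S+V^*$ generates \cite{VDN}.
\item[(F2)] Almost surely, the norm and the normalised trace of every $*$-polynomial in $G$ converge to those of the same $*$-polynomial in a circular element. This is Schultz's real version \cite{Schultz} of the theorem of Haagerup and Thorbj{\o}rnsen \cite{HT}.
\item[(F3)] Any two isometries with orthogonal ranges are the images of $S$ and $V$ under a unital $*$-homomorphism of $C^*(S,V)$ \cite{Cuntz}.
\end{enumerate}
After an orthogonal change of the two letters, (F2) shows that the limit of $W_0^\top$ is
\[
Z_\infty=\kappa(S+qS^*)+\eta V^*-1.
\]
We set $M(g,T)=\|J_{Z_\infty}\|$ and $\rho(x)=\|\Gamma_{Z_\infty}(x)\|$, and write $s_k$ for the $k$-th largest singular value of a matrix.

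\begin{Prop}\label{prop:limit}
Almost surely, $M_n\to M(g,T)$ and, for every sequence $1\le k_n=o(n)$,
\[
\sup_{\|x\|_2\le1}\big|s_{k_n}(\Gamma_n(x))-\rho(x)\big|\longrightarrow0.
\]
\end{Prop}
\begin{proof}
When $\|Z\|$ is bounded, the spectrum of $A_Z$ stays in a compact subset of $(0,\infty)$. Hence $J_Z$ and $\Gamma_Z(x)$ are limits of $*$-polynomials in $Z$, uniformly for bounded $\|Z\|$. By (F2), their norms and their singular value distributions converge. By faithfulness, the limiting distribution for $\Gamma_n(x)$ charges every neighbourhood of $\rho(x)$. This proves the claim for a fixed $x$. By Taylor's formula, $\Gamma_Z(x)$ depends only on finitely many moments $\int_0^Ts^kx(s)\dd s$, up to an arbitrarily small uniform error. A finite net therefore gives uniformity in $x$.
\end{proof}

\section{Memory bounds}\label{sec:memory}
\subsection{An energy identity}
Our upper bounds use one algebraic property of $Z_\infty$. We call a bounded operator $Z$ \emph{admissible} if
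\[
Z=N+L\qquad\text{with}\qquad L^*L\le N^*N-NN^*.
\]
The operator $Z_\infty$ is admissible with $N=\kappa(S+qS^*)-1$ and $L=\eta V^*$, because
\begin{equation}\label{eq:comm}
N^*N-NN^*=\eta^2(1-SS^*)\ge\eta^2VV^*.
\end{equation}
If $Z$ is admissible, then so is $-Z$. We may therefore reverse time in estimates that hold for all admissible operators.

\begin{notation}
For admissible $Z$, set $\Delta=-(N+N^*)$, $E=Z+N^*=L-\Delta$ and $R=-(Z^*\Delta+\Delta Z)$.
\end{notation}
Expanding the products gives
\begin{equation}\label{eq:alg}
Z+Z^*=\Delta+E+E^*,\qquad R-E^*E=N^*N-NN^*-L^*L\ge0.
\end{equation}
The next lemma is a weighted commutator identity, in the spirit of the estimates of Carleman and H\"ormander \cite{Hormander}.

\begin{lemma}\label{lem:energy}
Let $\omega$ be a trajectory of an admissible operator. For $k>0$, put $\varphi(s)=\sin(ks)/k$ and $F=\varphi E\omega+2\varphi'\omega$. Then, for all $t\ge0$,
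\[
\varphi(t)^2\inner{\Delta\omega(t)}{\omega(t)}-2\varphi(t)\varphi'(t)|\omega(t)|^2+\int_0^t\Big(|F|^2+\varphi^2\inner{(R-E^*E)\omega}\omega\Big)=2\int_0^t|\omega|^2.
\]
\end{lemma}
\begin{proof}
We have $\inner{\Delta\omega}\omega'=-\inner{R\omega}\omega$ and, by \eqref{eq:alg}, $(|\omega|^2)'=\inner{\Delta\omega}\omega+2\re\inner{E\omega}\omega$. The sum of the first two terms therefore has derivative
\[
-\varphi^2\inner{R\omega}\omega-4\varphi\varphi'\re\inner{E\omega}\omega-2(\varphi'^2+\varphi\varphi'')|\omega|^2.
\]
Adding the integrand leaves $2(\varphi'^2-\varphi\varphi'')|\omega|^2=2|\omega|^2$. Both sides vanish at $t=0$.
\end{proof}

We use three values of $k$. The choice $k=\pi/(2t)$ gives
\begin{equation}\label{eq:E1}
\inner{\Delta\omega(t)}{\omega(t)}\le\frac{\pi^2}{2t^2}\int_0^t|\omega|^2.
\end{equation}
If $\Delta\ge2\delta\ge0$, the choice $k=3\pi/(4t)$ gives
\begin{equation}\label{eq:E2}
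|\omega(t)|^2\le\frac C{t+\delta t^2}\int_0^t|\omega|^2.
\end{equation}
This applies to $Z_\infty$ with $\delta=1-g$ when $g\le1$, since then $\Delta=2-g(S+S^*)$. From now on we fix $k=\pi/T$, so that
\[
\varphi(s)=\frac T\pi\sin\frac{\pi s}T,\qquad\frac s6\le\varphi(s)\le s\quad\text{on }[0,5T/6].
\]
Taking $t=T$ and using $\varphi E\omega=F-2\varphi'\omega$, we get
\begin{equation}\label{eq:E3}
\|F\|_2^2\le2\|\omega\|_2^2,\qquad\int_0^T\varphi^2\inner{R\omega}\omega\le14\|\omega\|_2^2.
\end{equation}

\subsection{A representation of the filters}
We now split every filter into two terms. The first will produce the constant $2/3$. The second can be large only at the expense of the first, as expressed by \eqref{eq:budget} below.

\begin{Prop}\label{prop:rep}
Let $Z$ be admissible and let $u$ be a unit vector. There are an orbit $(u(\sigma))_{\sigma\ge0}$ of $u$ under a contraction semigroup and a vector-valued function $z$ on $[0,\infty)^2$ such that
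\begin{equation}\label{eq:budget}
|u(\sigma)|^2+\int_0^\sigma\zeta^2\le1,\qquad\text{where}\quad\zeta(\sigma)^2=\int_0^\infty|z(\sigma,v)|^2\dd v,
\end{equation}
and the following holds. For every trajectory with $\|\omega\|_2=1$ there are bounded functions $F$ and $f$, with $\|F\|_2^2\le2$ and $\int_0^\infty s^2|f(s)|^2\dd s\le C$, such that for $0\le t\le2T/3$,
\begin{equation}\label{eq:rep}
\varphi(t)^2\inner{\omega(t)}u=\int_0^t\varphi(s)\inner{F(s)}{u(t-s)}\dd s+\int_0^t\varphi(s)^2\int_0^\infty\inner{f(s+v)}{z(t-s,v)}\dd v\dd s.
\end{equation}
\end{Prop}
\begin{proof}
Let $T_0=T/6$, $Q=(R+\pi^2/(2T_0^2))^{1/2}$ and $P=\int_0^{T_0}e^{vZ^*}Q^2e^{vZ}\dd v\ge0$. By the definition of $R$ and \eqref{eq:E1},
\[
\Delta=e^{T_0Z^*}\Delta e^{T_0Z}+\int_0^{T_0}e^{vZ^*}Re^{vZ}\dd v\le P.
\]
The operator $D=Z-E-P$ thus satisfies $D+D^*=\Delta-2P\le-P$. Set
\[
u(\sigma)=e^{\sigma D^*}u,\qquad z(\sigma,v)=\mathbf 1_{v\le T_0}\,Qe^{vZ}u(\sigma).
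\]
Then $\zeta(\sigma)^2=\inner{Pu(\sigma)}{u(\sigma)}$, and \eqref{eq:budget} follows by differentiating $|u(\sigma)|^2$.

Take $F$ from Lemma \ref{lem:energy} and $f=\mathbf 1_{[0,5T/6]}\,Q\omega$. The required bounds follow from \eqref{eq:E3}. Moreover,
\[
(\varphi^2\omega)'=D(\varphi^2\omega)+\varphi F+\varphi^2P\omega.
\]
We solve this equation by variation of constants and pair the result with $u$. This gives \eqref{eq:rep}, since $\inner{P\omega(s)}{u(\sigma)}=\int_0^\infty\inner{f(s+v)}{z(\sigma,v)}\dd v$ for $s\le2T/3$.
\end{proof}

\begin{Cor}\label{cor:upper}
Let $Z$ be admissible, $|u|=1$ and $1\le\tau\le T/2$. Then
\[
\int_0^\tau j(t,u)\dd t\le\frac23\log\tau+C\log(1+\log\tau)+C+2\|Z\|.
\]
\end{Cor}
\begin{proof}
For $t\le1$, the inequality $|\omega(t+s)|\ge e^{-s\|Z\|}|\omega(t)|$ on $0\le s\le1$ gives $j(t,u)\le1+2\|Z\|$. For $1\le t\le\tau$, we apply the Cauchy--Schwarz inequality in \eqref{eq:rep} and use $\int_s^\infty|f|^2\le C/s^2$. We obtain $j(t,u)^{1/2}\le p_1(t)+p_2(t)$, where
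\[
p_1(t)^2=\frac2{\varphi(t)^4}\int_0^ts^2|u(t-s)|^2\dd s,\qquad p_2(t)=\frac Ct\int_0^t\zeta.
\]
We have $t^4/\varphi(t)^4\le1+Ct^2/T^2$. Using \eqref{eq:budget} for $s\le t/2$, and $|u(t-s)|\le1$ otherwise, we get
\[
p_1(t)^2\le\frac2{3t}-\frac1{12t}\int_0^{t/2}\zeta^2+\frac{Ct}{T^2}.
\]
Write $l(\sigma)=1+\log(\tau/\sigma)$. Since $\int_0^\infty\zeta^2\le1$, Fubini's theorem gives
\[
\int_1^\tau p_1^2\le\frac23\log\tau+C-\frac1{12}\int_1^\tau\zeta^2l,\qquad\int_1^\tau2p_1p_2\le C+C\int_1^\tau\frac{\zeta(\sigma)}{\sqrt\sigma}\dd\sigma,
\]
while $\int_1^\tau p_2^2\le C$ by Hardy's inequality. To conclude, observe that
\[
\int_1^\tau\Big(\frac{C\zeta}{\sqrt\sigma}-\frac{\zeta^2l}{12}\Big)\dd\sigma\le3C^2\int_1^\tau\frac{\mathrm d\sigma}{\sigma\,l(\sigma)}=3C^2\log(1+\log\tau).\qedhere
\]
\end{proof}

\subsection{Construction of read-out maps}
For the lower bounds we need trajectories with a prescribed filter and a small norm. We first prescribe the coordinate of the empty word.

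\begin{lemma}\label{lem:tree}
Let $Y$ be a bounded operator on a Hilbert space $H$, with spectrum in $\Omega$. Write $[Y,Y^*]=YY^*-Y^*Y$.
\begin{enumerate}
\item Let $N=\kappa(S+qS^*)-1$ act on $\ell^2(\mathbb N_0;H)$, where $S$ is the shift, and let $Y$ act coordinatewise. For every $h\in H$ there are $\xi,\xi'\in\ell^2(\mathbb N_0;H)$ such that $\xi_0=h$, $N^*\xi=Y^*\xi$, $N\xi+\eta\xi'=Y\xi$ and
\begin{equation}\label{eq:branch}
\eta^2|\xi'|^2+\sum_m\inner{[Y,Y^*]\xi_m}{\xi_m}=\eta^2|h|^2.
\end{equation}
\item Let $\ell$ be a bounded linear functional on $H$ with $\int_0^T|\ell(e^{sY}h)|^2\dd s\le\inner{[Y,Y^*]h}h$ for all $h\in H$. Then for every $h\in H$, the operator $Z_\infty$ has a trajectory with $\omega_\emptyset(s)=\ell(e^{sY}h)$ and $\|\omega\|_2\le\eta|h|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The equation $N^*\xi=Y^*\xi$ with $\xi_0=h$ is a three-term recurrence, solved by
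\[
\sum_m\xi_mz^m=\big(1+qz^2-z\kappa^{-1}(Y^*+1)\big)^{-1}h.
\]
For $0<|z|\le1$, the point $\kappa(z^{-1}+qz)-1$ lies outside $\Omega$. As $\Omega$ is invariant under conjugation, the inverse exists on a neighbourhood of the closed unit disc. Hence $\xi_m$ decays geometrically. Put $X=Y-N$ and $\xi'=X\xi/\eta$. Since $Y$ commutes with $N$ and $N^*$, the identity in \eqref{eq:comm} gives $X^*X-XX^*=\eta^2(1-SS^*)-[Y,Y^*]$. Evaluating this at $\xi$ and using $X^*\xi=0$ yields \eqref{eq:branch}.

(2) Call a word a \emph{head} if it is empty or begins with $V$. Every word is uniquely of the form $S^m\mathsf p$ with $\mathsf p$ a head. We define vectors $\Xi_{\mathsf w}\in H$ by induction on the number of letters $V$ in $\mathsf w$, starting from $\Xi_\emptyset=h$. Given $\Xi_{\mathsf p}$ for a head $\mathsf p$, we apply (1) to it and set
\[
\Xi_{S^m\mathsf p}=\xi_m,\qquad\Xi_{VS^m\mathsf p}=\xi'_m.
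\]
The relation $N\xi+\eta\xi'=Y\xi$ says that $(Z_\infty\Xi)_{\mathsf w}=Y\Xi_{\mathsf w}$ for every word $\mathsf w$. Let $b_k$ be the sum of $|\Xi_{\mathsf p}|^2$ over the heads with $k$ letters $V$. By \eqref{eq:branch}, the sum of the non-negative numbers $\inner{[Y,Y^*]\Xi_{\mathsf w}}{\Xi_{\mathsf w}}$ over the words with $k$ letters $V$ is $\eta^2(b_k-b_{k+1})$. Their sum over all words is therefore at most $\eta^2|h|^2$.

Now set $\omega_{\mathsf w}(s)=\ell(e^{sY}\Xi_{\mathsf w})$. Then $\omega\in L^2([0,T];\mathbb F)$, $\|\omega\|_2\le\eta|h|$ and $\omega'=Z_\infty\omega$ in every coordinate. The family $\omega(s)-\int_0^sZ_\infty\omega$ is thus constant in $s$, and it belongs to $\mathbb F$ for almost every $s$. Hence $\omega(0)\in\mathbb F$ and $\omega$ is a trajectory.
\end{proof}

Our input map will be an eigenvector of $Z$, which corresponds to a left eigenvector of $W$. The construction imitates the partial Schur decomposition of a Gaussian matrix \cite{EKS}: a single mode integrates the signal and feeds it into a fresh copy of the reservoir. We write $\pi_k(m)=e^{-m}m^k/k!$ for the Poisson weights.

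\begin{Prop}\label{prop:realise}
For each $\lambda\in\Omega$ with $\re\lambda\le0$, there are an image $Z$ of $Z_\infty$ under a unital $*$-homomorphism and a unit vector $u$ with the following property. Suppose that the closed disc of centre $\lambda-r$ and radius $r>0$ lies in $\Omega$. Let $a\ge1$ and let $(h_k)_{k\ge0}$ be a complex sequence with $\sum k^2|h_k|^2<\infty$. Then $Z$ has a trajectory such that $\inner{\omega(s)}u=e^{\lambda s}\sum_k\pi_k(rs)h_k$ and
\begin{equation}\label{eq:cost}
\|\omega\|_2^2\le\frac1r\sum_{k\ge0}\Big(|h_k|^2+\Big(1+\frac2a\Big)\frac{(k+a+1)^2}2|h_{k+1}-h_k|^2\Big).
\end{equation}
If $\re\lambda=0$ and the closed disc of centre $\lambda+r$ and radius $r$ lies in $\Omega$, the same holds with $\pi_k(r(T-s))$ in place of $\pi_k(rs)$.
\end{Prop}
\begin{proof}
Apply Lemma \ref{lem:tree}(1) with $H=\mathbb C$, $Y=\lambda$ and $h=1$. We obtain $\xi,\xi'\in\ell^2(\mathbb N_0)$ with $|\xi'|=1$ and $\eta\inner{\xi'}\xi=\inner\xi{(\bar\lambda-N^*)\xi}=0$. Put $u=u_1=\xi/|\xi|$, and choose an orthonormal basis $\xi',u_1,u_2,\dots$ of $\ell^2(\mathbb N_0)$.

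On $\ell^2(\mathbb N_0)\oplus\mathbb F\oplus\mathbb F\oplus\cdots$, let $S$ and $V$ act as usual on each copy of $\mathbb F$. On $\ell^2(\mathbb N_0)$, let $S$ be the shift, and let $V$ send $\xi'$ to $(1,0,0,\dots)\in\ell^2(\mathbb N_0)$ and $u_i$ to the empty word of the $i$-th copy of $\mathbb F$. These are isometries with orthogonal ranges. By (F3), $Z=\kappa(S+qS^*)+\eta V^*-1$ is an image of $Z_\infty$. For $f$ in the first copy of $\mathbb F$,
\begin{equation}\label{eq:schur}
Zu=\frac{N\xi+\eta\xi'}{|\xi|}=\lambda u,\qquad Zf=Z_\infty f+\eta f_\emptyset u.
\end{equation}

Next, let $H$ be the space of sequences with $|h|^2=\sum w_k|h_k|^2<\infty$, where
\[
w_k=\Big(1+\frac2a\Big)\frac{(k+a)(k+a+1)}{2r^3}.
\]
The backward shift $(Uh)_k=h_{k+1}$ is a contraction of $H$, so $Y=\lambda+r(U-1)$ has its spectrum in $\Omega$. With the convention $w_{-1}=0$,
\[
\inner{[Y,Y^*]h}h=r^2\sum_k\Big(\frac{w_k^2}{w_{k+1}}-w_{k-1}\Big)|h_k|^2\ge\frac1r\sum_k\Big(1+\frac2a\Big)\frac{k+a}{k+a+2}|h_k|^2\ge\frac1r\sum_k|h_k|^2.
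\]
For $\ell(h)=h_0$ we have $\ell(e^{sY}h)=e^{\lambda s}\sum_k\pi_k(rs)h_k$. Jensen's inequality and $\int_0^\infty\pi_k(rs)\dd s=1/r$ show that Lemma \ref{lem:tree}(2) applies. Let $\tilde\omega$ be the trajectory that it associates with $(Y-\lambda)h/\eta$, placed in the first copy of $\mathbb F$. By \eqref{eq:schur}, $\omega(s)=\ell(e^{sY}h)u+\tilde\omega(s)$ is a trajectory of $Z$. Its squared norm is at most $r^{-1}\sum|h_k|^2+r^2|(U-1)h|^2$, which gives \eqref{eq:cost}.

For the last claim, use $Y=\lambda-r(U-1)$ and $\ell(h)=(e^{rT(U-1)}h)_0$.
\end{proof}

Since $*$-homomorphisms are contractive, the operator $Z$ above satisfies
\begin{equation}\label{eq:contr}
\inner{J_Zu}u\le M(g,T),\qquad\|\Gamma_Z(x)\|\le\rho(x).
\end{equation}

\subsection{Main result}
\begin{theo}\label{theo:main}
Let $q\in(-1,1)$. Almost surely, the optimised memory $M_n$ converges to $M(g,T)$, and this limit satisfies the following bounds.
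\begin{enumerate}
\item If $g\le1$ and $\tau=\min(T,(1-g)^{-1})\ge3$, then, with $K$ depending only on $q$,
\[
\frac23\log\tau-K\le M(g,T)\le\frac23\log\tau+K\log\log\tau.
\]
\item If $g>1$ and $T\ge3$, then, with $K$ depending only on $g$ and $q$,
\[
\frac43\log T-K\le M(g,T)\le\frac43\log T+K\log\log T.
\]
\end{enumerate}
\end{theo}
\begin{proof}
The convergence is part of Proposition \ref{prop:limit}. We use \eqref{eq:varJ} throughout.

\emph{Upper bounds.} In case (1), we apply Corollary \ref{cor:upper} on $[0,\tau/2]$. By \eqref{eq:E2}, the remaining lags contribute at most
\[
\int_{\tau/2}^T\frac{C\dd t}{t+(1-g)t^2}\le2C.
\]
In case (2), we apply Corollary \ref{cor:upper} on $[0,T/2]$ to $Z_\infty$ and, after reversing time, to $-Z_\infty$.

\emph{Lower bounds.} The function $h(s)=\min(s,s^{-2})$ is $2$-Lipschitz, with $h(1)=1$ and
\[
\int_0^\infty\Big(h^2+\frac{s^2}2h'^2\Big)\dd s=\frac23+\frac56=\frac32.
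\]
For $m\ge1$, take $h_k=h(k/m)$ and $a=\sqrt m$. We have $\sum h_k^2\le m\int h^2+C$ and $|h_{k+1}-h_k|^2\le m^{-1}\int_{k/m}^{(k+1)/m}h'^2$. The right-hand side of \eqref{eq:cost} is therefore at most
\begin{equation}\label{eq:cost2}
\frac{3m}{2r}\Big(1+\frac C{\sqrt m}\Big).
\end{equation}
Since a Poisson variable of mean $m$ has variance $m$, we also have $\sum_k\pi_k(m)h_k\ge1-2/\sqrt m$. Let $\lambda\le0$ be real and let $r$, $Z$ and $u$ be as in Proposition \ref{prop:realise}. Choosing $m=rt$, we obtain
\begin{equation}\label{eq:lowerj}
j(t,u)\ge\frac2{3t}\Big(1-2|\lambda|t-\frac C{\sqrt{rt}}\Big),\qquad\frac1r\le t\le T.
\end{equation}
Note that $Z$ and $u$ do not depend on $t$.

In case (1), we have $g\ge2/3$ and may assume that $\tau$ is large. Take $\lambda=g-1-1/\tau$, so that $|\lambda|\le2/\tau$. The ellipse has an inscribed disc tangent at $g-1$ whose radius $2r$ depends only on $q$. For $\tau>1/(2r)$, its interior contains the closed disc of centre $\lambda-r$ and radius $r$. Integrating \eqref{eq:lowerj} over $[1/r,\tau]$ and using \eqref{eq:contr} gives the claim.

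In case (2), we have $0\in\Omega$. Take $\lambda=0$ and $r$ so small that both discs of Proposition \ref{prop:realise} lie in $\Omega$. Then \eqref{eq:lowerj} also bounds $j(T-t,u)$ from below, for the same vector $u$. We integrate both bounds over $[1/r,T/2]$.
\end{proof}

\begin{rem}
For $g<1$, part (1) also holds for the stationary network, $T=\infty$. Indeed, \eqref{eq:E2} and Gr\"onwall's lemma show that $\|e^{tZ_\infty}\|\to0$. By (F2) and submultiplicativity, $\|e^{tW_0}\|$ then decays exponentially, uniformly in large $n$. The limits $T\to\infty$ and $n\to\infty$ therefore commute.
\end{rem}

\begin{rem}
For symmetric weights the memory is exactly $1$, by Remark \ref{rem:designed}. Any fixed amount of asymmetry produces the full logarithmic law. In the unstable regime the constant doubles because a single input map serves both the recent past and the beginning of the path.
\end{rem}

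\subsection{The discrete-time case}
In the model of \cite{GHS}, the state obeys $y_{k+1}=Wy_k+ux_k+\varepsilon_k$ with independent standard Gaussian vectors $\varepsilon_k$. The stationary memory is $u^\top J_{\mathrm d}u$, where
\[
A_{\mathrm d}=\sum_{k\ge0}W^k(W^\top)^k,\qquad J_{\mathrm d}=\sum_{k\ge0}(W^\top)^kA_{\mathrm d}^{-1}W^k.
\]

\begin{theo}
Let $W$ have independent $\mathcal N(0,g^2/n)$ entries, with $g<1$ and $\tau=(1-g)^{-1}\ge3$. Almost surely, $\|J_{\mathrm d}\|$ converges to a limit between $\frac23\log\tau-C$ and $\frac23\log\tau+C\log\log\tau$.
\end{theo}
\begin{proof}
The limit of $W^\top$ is $X=N+L$, with $N=gS$ and $L=gV^*$. As $V^*S=0$, we have $\|X^k\|\le(k+1)g^k$. The two series thus converge uniformly in large $n$, and the limit exists as in Proposition \ref{prop:limit}. Formula \eqref{eq:varJ} holds with sums in place of integrals and with trajectories $\omega_k=X^k\alpha$.

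Let $\sum|\omega_k|^2=1$. Set $\Delta=1-NN^*\ge1-g^2$, $d_k=\inner{\Delta\omega_k}{\omega_k}$ and $v_k=N^*\omega_{k+1}$. By \eqref{eq:comm}, $|\omega_{k+1}-N\omega_k|^2\le|N\omega_k|^2-|N^*\omega_k|^2$. Expanding the squares, we get
\[
|v_k-\omega_k|^2\le d_k-d_{k+1},\qquad|v_k|^2=|\omega_{k+1}|^2-d_{k+1}.
\]
With $\gamma_k=k(k+1)/2$ and $F_k=\gamma_{k+1}v_k-\gamma_k\omega_k$, it follows that
\begin{align*}
\frac{|F_k|^2}{\gamma_{k+1}}&=\gamma_k|v_k-\omega_k|^2+(k+1)|v_k|^2-\frac{k(k+1)}{k+2}|\omega_k|^2\\
&\le\gamma_kd_k-\gamma_{k+1}d_{k+1}+(k+1)|\omega_{k+1}|^2-k|\omega_k|^2+|\omega_k|^2.
\end{align*}
Summing gives $\gamma_md_m+\sum_{k<m}|F_k|^2/\gamma_{k+1}\le1+m|\omega_m|^2$. Letting $m\to\infty$, we find $\sum|F_k|^2/\gamma_{k+1}\le1$. Choosing $m\in[k/2,k]$ with $|\omega_m|^2\le2/k$, we find $d_k\le d_m\le24/k^2$.

For a unit vector $u$, put $u_\sigma=(N^*)^\sigma u$ and $\zeta_\sigma^2=\inner{\Delta u_\sigma}{u_\sigma}=|u_\sigma|^2-|u_{\sigma+1}|^2$. Iterating the identity $\gamma_{k+1}\omega_{k+1}=N(\gamma_k\omega_k+F_k)+\gamma_{k+1}\Delta\omega_{k+1}$ yields, for $k\ge1$,
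\[
|\inner{\omega_k}u|\le\frac1{\gamma_k}\Big(\sum_{i<k}\gamma_{i+1}|u_{k-i}|^2\Big)^{1/2}+\frac Ck\sum_{\sigma<k}\zeta_\sigma.
\]
The square of the first term is at most $\frac2{3k}-\frac ck\sum_{\sigma<k/2}\zeta_\sigma^2+\frac C{k^2}$. These are the bounds on $p_1$ and $p_2$ from Corollary \ref{cor:upper}, and the same summation handles $1\le k\le\tau$. The other lags contribute at most $C$, since $|\omega_0|\le1$ and $|\omega_k|^2\le\tau d_k\le24\tau/k^2$.

For the lower bound, we repeat the proofs of Lemma \ref{lem:tree}(2) and Proposition \ref{prop:realise} with $(Y+1)^k$ in place of $e^{sY}$. We take
\[
\lambda+1=g^2,\qquad Y+1=g^2U,\qquad w_k=g^{-4}(1+2/a)(k+a)(k+a+1)/2.
\]
Then $\inner{[Y,Y^*]h}h\ge\sum|h_k|^2\ge\sum|\ell((Y+1)^kh)|^2$. We obtain trajectories with $\inner{\omega_k}u=g^{2k}h_k$ that satisfy \eqref{eq:cost} with $r=1$. By \eqref{eq:cost2} with $m=k$, we have $j(k,u)\ge\frac2{3k}(1-4k/\tau-C/\sqrt k)$. It remains to sum over $1\le k\le\tau$.
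\end{proof}

\section{A study of the hypothesis class}\label{sec:class}
We return to continuous time and ask which features of a path make up the memory.

\subsection{Convexity and local minima}
The filter is bilinear in $(u,\alpha)$, so there is no reason for $\mathcal C_n$ to be convex. A dimension count of the kind used for low-rank semidefinite programs \cite{BM} shows that this obstacle vanishes for large random reservoirs.

\begin{Prop}\label{prop:local}
Let $\mathcal L(\theta,b)$ be a differentiable convex function of $(\inner\theta{x_1},\dots,\inner\theta{x_m},b)$, with $m+3\le n$. Let $(u,\alpha,b)$ be a local minimiser of $\mathcal L$ under the constraints $|u|\le1$ and $\alpha^\top A\alpha=1$. Denote its filter by $\theta$ and put $x=-\nabla_\theta\mathcal L(\theta,b)$. Then
\[
\mathcal L(\theta,b)\le\inf_{\operatorname{conv}(\mathcal C_n)\times\mathbb R}\mathcal L+s_1(\Gamma_n(x))-s_{m+3}(\Gamma_n(x)).
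\]
\end{Prop}
\begin{proof}
Put $\beta=A^{1/2}\alpha$, so that $\inner\theta{x_i}=\inner{\Gamma_n(x_i)u}\beta$. Let $(u_k,\beta_k)_{k\le m+3}$ be the leading pairs of right and left singular vectors of $\Gamma_n(x)$. There is a unit vector $(t_k)\in\mathbb R^{m+3}$ such that $u'=\sum t_ku_k$ and $\beta'=\sum t_k\beta_k$ satisfy the $m+2$ linear conditions
\[
u'\perp u,\qquad\beta'\perp\beta,\qquad\inner{\Gamma_n(x_i)u'}\beta+\inner{\Gamma_n(x_i)u}{\beta'}=0\quad(i\le m).
\]
The filter $\theta'$ of $(u',\beta')$ satisfies $\inner{\theta'}x\ge s_{m+3}(\Gamma_n(x))$. The curve $(u\cos t+u'\sin t,\ \beta\cos t+\beta'\sin t)$ respects the constraints, and its filter agrees on each $x_i$ with $\theta+(\theta'-\theta)\sin^2t$. Local minimality therefore gives $\inner\theta x\ge\inner{\theta'}x$, as well as $\partial_b\mathcal L(\theta,b)=0$. By convexity, for all $\theta''\in\operatorname{conv}(\mathcal C_n)$ and $b''\in\mathbb R$,
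\[
\mathcal L(\theta,b)-\mathcal L(\theta'',b'')\le\inner{\theta''-\theta}x\le s_1(\Gamma_n(x))-s_{m+3}(\Gamma_n(x)).\qedhere
\]
\end{proof}

Consider an empirical risk on $m=o(n)$ paths in a fixed $L^2$-ball, with a convex, differentiable and Lipschitz loss such as the logistic loss. By Propositions \ref{prop:limit} and \ref{prop:local}, all of its local minima are within $o(1)$ of the global one. This statement does not cover the loss \eqref{eq:loss} itself, which is not convex.

\begin{Cor}\label{cor:convex}
Almost surely, $\mathcal C_n$ converges in the Hausdorff distance of $L^2([0,T])$ to the closed convex set
\[
\mathcal C(g,T)=\{\theta:\inner\theta x\le\rho(x)\text{ for all }x\}.
\]
\end{Cor}
\begin{proof}
The support functions $\rho_n$ converge to $\rho$ uniformly on the unit ball. Hence $\operatorname{conv}(\mathcal C_n)\to\mathcal C(g,T)$. Given $\varepsilon>0$, choose $m$ such that, for all large $n$, every filter is within $\varepsilon$ of the space of polynomials of degree less than $m$. Let $x_1,\dots,x_m$ be an orthonormal basis of this space. For $\theta_*\in\operatorname{conv}(\mathcal C_n)$, let $\theta\in\mathcal C_n$ minimise $\mathcal L=\sum_i\inner{\theta-\theta_*}{x_i}^2$. By Propositions \ref{prop:limit} and \ref{prop:local}, the minimum is $o(1)$, uniformly in $\theta_*$. Thus $\|\theta-\theta_*\|_2\le2\varepsilon+o(1)$.
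\end{proof}

\subsection{Information retained by random reservoirs}
An \emph{envelope} is a complex Lipschitz function $h$ with compact support in $(0,T)$ such that
\[
\int_0^T\Big(|h(s)|^2+\min(s,T-s)^2|h'(s)|^2\Big)\dd s\le1.
\]
An envelope thus varies on the scale of the distance to the nearest end of the path. Let $\mathcal A_T$ be the closed convex hull in $L^2([0,T])$ of the functions $\re(e^{i\varpi s}h(s))$, where $\varpi\in\mathbb R$ and $h$ is an envelope. Its support function is
\[
\|x\|_*=\sup_{\varpi,h}\left|\int_0^Tx(s)e^{i\varpi s}h(s)\dd s\right|.
\]

\begin{theo}\label{theo:class}
There are universal constants $c,C>0$ such that, for all $T>0$ and $q\in(-1,1)$:
\begin{enumerate}
\item $\mathcal C(g,T)\subset C\mathcal A_T$ for every $g>0$;
\item for every $\theta\in c\mathcal A_T$, the distance from $\theta$ to $\mathcal C(g,T)$ tends to $0$ as $g\to\infty$.
\end{enumerate}
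In particular, every path $x$ satisfies $c\|x\|_*\le\sup_{g>0}\rho(x)\le C\|x\|_*$.
\end{theo}
\begin{proof}
Let $\chi$ equal $1$ on $[0,T/3]$, equal $0$ on $[2T/3,T]$, and be affine in between. Note that $1-\chi(s)=\chi(T-s)$.

(1) By the Hahn--Banach theorem and density, it suffices to prove $\rho(x)\le C\|x\|_*$ for continuous $x$ with compact support in $(0,T)$. By \eqref{eq:varrho} and time reversal, it is enough to bound $\int_0^T\chi x\inner\omega u$ for admissible $Z$, $|u|=1$ and $\|\omega\|_2=1$. Put $\tilde x=\chi x/\varphi^2$, extended by zero, and
\[
X_\varpi(s)=\int_s^\infty\tilde x(t)e^{i\varpi t}\dd t.
\]
We first claim that
\begin{equation}\label{eq:X}
\int_0^\infty s^2|X_\varpi(s)|^2\dd s\le C\|x\|_*^2\qquad\text{for all }\varpi\in\mathbb R.
\end{equation}
Indeed, for $\psi\in C_c(0,\infty)$ we have $\int sX_\varpi\psi\dd s=\int xe^{i\varpi t}h\dd t$, where $h(t)=\chi(t)\varphi(t)^{-2}\int_0^ts\psi(s)\dd s$. This function satisfies $|h(t)|+t|h'(t)|\le C(|\psi(t)|+t^{-1}\int_0^t|\psi|)$. By Hardy's inequality, $h/(C\|\psi\|_2)$ is an envelope, and \eqref{eq:X} follows.

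We now multiply \eqref{eq:rep} by $\tilde x(t)$ and integrate. The first term becomes
\[
\int_0^T\varphi(s)\inner{F(s)}{\int_0^\infty\tilde x(s+\sigma)u(\sigma)\dd\sigma}\dd s.
\]
By Sz.-Nagy's theorem \cite{SF}, a contraction semigroup is the compression of a unitary group. Let $\mu$ be the spectral measure of $u$ for this group, which is a probability measure. Then
\[
\left|\int_0^\infty\tilde x(s+\sigma)u(\sigma)\dd\sigma\right|^2\le\int|X_\varpi(s)|^2\dd\mu(\varpi).
\]
By \eqref{eq:X} and the Cauchy--Schwarz inequality, the first term has modulus at most $C\|x\|_*$.

The second term becomes
\[
I(f,z)=\iiint_{(0,\infty)^3}\varphi(s)^2\tilde x(s+\sigma)\inner{f(s+v)}{z(\sigma,v)}\dd v\dd s\dd\sigma.
\]
For $k,l\in\mathbb Z$, let $f_k$ be the restriction of $f$ to $[2^k,2^{k+1})$ and let $z_l$ be the restriction of $z$ to $\sigma\in[2^l,2^{l+1})$. In $I(f_k,z_l)$ only the values $s<2^{k+1}$ contribute. We may therefore insert a piecewise affine cut-off $\chi_k(s)$ that equals $1$ on $[0,2^{k+1}]$ and $0$ beyond $2^{k+2}$. The Cauchy--Schwarz inequality and Plancherel's theorem in $v$ give
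\[
|I(f_k,z_l)|\le\|f_k\|_2\|z_l\|_2\sup_\varpi\Big(\int_{2^l}^{2^{l+1}}|\Lambda_k(\sigma,\varpi)|^2\dd\sigma\Big)^{1/2},
\]
where $\Lambda_k(\sigma,\varpi)=\int_0^\infty\chi_k(s)\varphi(s)^2\tilde x(s+\sigma)e^{i\varpi s}\dd s$. Since $|(\chi_k\varphi^2)'(s)|\le Cs$, an integration by parts yields
\[
|\Lambda_k(\sigma,\varpi)|\le C\int_0^{2^{k+2}}s\,|X_\varpi(s+\sigma)|\dd s.
\]
If $l\le k$, we bound this pointwise by $C2^{k/2}\|x\|_*$, using \eqref{eq:X}. If $l>k$, we use $s\le2^{k+2-l}(s+\sigma)$, Minkowski's inequality and \eqref{eq:X} to bound its $L^2$-norm in $\sigma$ by $C2^{2k-l}\|x\|_*$. In both cases,
\[
|I(f_k,z_l)|\le C\|x\|_*\,2^{-|k-l|/2}\,\big(2^k\|f_k\|_2\big)\|z_l\|_2.
\]
As $\sum_k4^k\|f_k\|_2^2\le C$ and $\sum_l\|z_l\|_2^2\le1$, Young's convolution inequality gives $|I(f,z)|\le C\|x\|_*$.

(2) The functions whose distance to $\mathcal C(g,T)$ tends to $0$ form a closed convex set. It thus suffices to treat $c\re(e^{i\varpi s}h)$ for an envelope $h$. Fix $r\ge1$. For all large $g$, the region $\Omega$ contains the closed discs of centres $i\varpi\pm r$ and radius $r$. Apply Proposition \ref{prop:realise} with $\lambda=i\varpi$, $a=\sqrt r$ and $h_k=(\chi h)(k/r)$.

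Since $\chi h$ is Lipschitz, the Poisson averages $\inner{\omega(s)}u$ converge to $e^{i\varpi s}(\chi h)(s)$, uniformly on $[0,T]$, as $r\to\infty$. The upper limit of the right-hand side of \eqref{eq:cost} is at most
\[
\int_0^T\Big(|\chi h|^2+\frac{s^2}2|(\chi h)'|^2\Big)\dd s<C_0^2
\]
for a universal constant $C_0$. By \eqref{eq:varrho} and \eqref{eq:contr}, $\re\inner\omega u/C_0$ belongs to $\mathcal C(g,T)$ once $r$ and then $g$ are large. The time-reversed form of Proposition \ref{prop:realise} treats $(1-\chi)h$ in the same way. Averaging the two filters proves (2) with $c=1/(2C_0)$.
\end{proof}

\subsection{Consequences for classification}
Let $\mathcal D$ be a distribution of labelled paths $(x,v)$ with $\mathbb E\|x\|_2<\infty$. For a set $\mathcal C$ of filters, denote the best-in-class risk by
\[
\mathcal R(\mathcal C)=\inf_{\theta\in\mathcal C,\ b\in\mathbb R}\mathbb E_{\mathcal D}\,\Phi\big(-v(\inner\theta x+b)\big).
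\]
The following statement describes the approximation error. It complements the bound on the estimation error in \cite{BBNR}.

\begin{Cor}
Almost surely, $\mathcal R(\mathcal C_n)\to\mathcal R(\mathcal C(g,T))$. Moreover,
\[
\mathcal R(C\mathcal A_T)\le\inf_{g>0}\mathcal R(\mathcal C(g,T))\le\mathcal R(c\mathcal A_T).
\]
\end{Cor}
\begin{proof}
The risk is Lipschitz in $\theta$, uniformly in $b$. The claims follow from Corollary \ref{cor:convex} and Theorem \ref{theo:class}.
\end{proof}

Thus, up to a universal change of the noise scale, the best large random reservoir classifies as well as the filters in $\mathcal A_T$ and no better. This set is much smaller than the unit ball available to designed networks.

\begin{Cor}
Let $T=1$ and let $\psi\ne0$ be a smooth real function supported in $[1/3,2/3]$. Consider the task of distinguishing the chirp $x_\beta(s)=\psi(s)\cos(\beta s^2)$, $\beta>0$, from $-x_\beta$, both being equally likely. There is a constant $K$, depending only on $\psi$, such that for every $g>0$ and $q\in(-1,1)$, almost surely,
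\[
\lim_{n\to\infty}\mathcal R(\mathcal C_n)\ge\frac12-\frac K{\sqrt\beta}.
\]
Designed networks with the same noise achieve a risk arbitrarily close to $\Phi(-\|x_\beta\|_2)$, which tends to $\Phi(-\|\psi\|_2/\sqrt2)$ as $\beta\to\infty$.
\end{Cor}
\begin{proof}
Since the Fresnel integrals are bounded, the integral of $e^{i(\pm\beta s^2+\varpi s)}$ over any interval has modulus at most $C/\sqrt\beta$, uniformly in $\varpi$. For every envelope $h$, the norm $\|(\psi h)'\|_{L^1}$ is bounded in terms of $\psi$ alone. An integration by parts gives $\|x_\beta\|_*\le K/\sqrt\beta$. The limiting risk is $\Phi(-\rho(x_\beta))$, so the first claim follows from Theorem \ref{theo:class}. The second follows from Remark \ref{rem:designed}.
\end{proof}

\begin{thebibliography}{CWST16}
\bibitem[BBNR21]{BBNR} W.~Bartolomaeus, Y.~Boutaib, S.~Nestler and H.~Rauhut. Path classification by stochastic linear recurrent neural networks. arXiv:2108.03090, 2021.
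\bibitem[BM05]{BM} S.~Burer and R.~D.~C. Monteiro. Local minima and convergence in low-rank semidefinite programming. \emph{Math. Program.}, 103:427--444, 2005.
\bibitem[Bou24]{Boutaib} Y.~Boutaib. Separation capacity of linear reservoirs with random connectivity matrix. arXiv:2404.17429, 2024.
\bibitem[Cun81]{Cuntz} J.~Cuntz. $K$-theory for certain $C^*$-algebras. \emph{Ann. of Math.}, 113:181--197, 1981.
\bibitem[CWST16]{CWST} R.~Couillet, G.~Wainrib, H.~Sevi and H.~Tiomoko Ali. The asymptotic performance of linear echo state neural networks. \emph{J. Mach. Learn. Res.}, 17, 2016.
\bibitem[EKS94]{EKS} A.~Edelman, E.~Kostlan and M.~Shub. How many eigenvalues of a random matrix are real? \emph{J. Amer. Math. Soc.}, 7:247--267, 1994.
\bibitem[GGO23]{GGO} L.~Gonon, L.~Grigoryeva and J.-P. Ortega. Approximation bounds for random neural networks and reservoir systems. \emph{Ann. Appl. Probab.}, 33:28--69, 2023.
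\bibitem[GHS08]{GHS} S.~Ganguli, D.~Huh and H.~Sompolinsky. Memory traces in dynamical systems. \emph{Proc. Natl. Acad. Sci. USA}, 105:18970--18975, 2008.
\bibitem[H\"or65]{Hormander} L.~H\"ormander. $L^2$ estimates and existence theorems for the $\bar\partial$ operator. \emph{Acta Math.}, 113:89--152, 1965.
\bibitem[HT05]{HT} U.~Haagerup and S.~Thorbj{\o}rnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group. \emph{Ann. of Math.}, 162:711--775, 2005.
\bibitem[Lee26]{Lee} J.~Lee. Finite-horizon Fisher memory in two-sided power-bounded recurrent systems. arXiv:2609.39800, 2026.
\bibitem[LHEL21]{LHEL} Z.~Li, J.~Han, W.~E and Q.~Li. On the curse of memory in recurrent neural networks: approximation and optimization analysis. In \emph{International Conference on Learning Representations}, 2021.
\bibitem[NKD$^+$20]{NKDGRH} S.~Nestler, C.~Keup, D.~Dahmen, M.~Gilson, H.~Rauhut and M.~Helias. Unfolding recurrence by Green's functions for optimized reservoir computing. In \emph{Advances in Neural Information Processing Systems 33}, 2020.
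\bibitem[Sch05]{Schultz} H.~Schultz. Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases. \emph{Probab. Theory Related Fields}, 131:261--309, 2005.
\bibitem[SF70]{SF} B.~Sz.-Nagy and C.~Foia\c{s}. \emph{Harmonic Analysis of Operators on Hilbert Space}. North-Holland, 1970.
\bibitem[Ti\v{n}18]{Tino} P.~Ti\v{n}o. Asymptotic Fisher memory of randomized linear symmetric echo state networks. \emph{Neurocomputing}, 298:4--8, 2018.
\bibitem[VDN92]{VDN} D.~V. Voiculescu, K.~J. Dykema and A.~Nica. \emph{Free Random Variables}. CRM Monograph Series 1, American Mathematical Society, 1992.
\end{thebibliography}
\end{document}
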